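\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{\bf An Elementary Proof of the Inner Bound for Public Information Embedding Under Discrete Memoryless Multiple Access Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two users separately embed independent watermarks in correlated covertexts, and a decoder that does not know the covertexts must recover both watermarks from the output of a multiple-access attack channel. For memoryless covertexts and a fixed memoryless channel on finite alphabets, Zhong, Wang, Alajaji and Linder gave a single-letter inner bound on the embedding capacity region under average distortion constraints. We give a short, self-contained proof of this bound. Each encoder uses any auxiliary sequence whose random label lies below a threshold proportional to its conditional probability. The analysis needs only the union bound, Chebyshev's inequality and the inequality $1-s\le e^{-s}$.
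\end{abstract}

\section{Introduction}

Public watermarking with one embedder is closely tied to channel coding with a state known at the transmitter \cite{GP}, and its limits are well understood \cite{CL,MO}. When several embedders act separately on correlated covertexts, even the achievability of the natural rate region has required additional tools.

We study the two-user model of Zhong, Wang, Alajaji and Linder \cite{ZWAL}, in which all alphabets are finite. User $i$ sees a watermark $W_i$ and one component $U_i^n$ of a memoryless source pair, and produces a stegotext $X_i^n$ close to $U_i^n$. The stegotexts enter a fixed memoryless multiple-access attack channel, and both watermarks are decoded from its output $Y^n$.

The main theorem of \cite{ZWAL}, Theorem~\ref{main} below, is an inner bound on the capacity region of this system. Our contribution is a simpler proof of it. As usual, encoder $i$ first selects an auxiliary sequence $\bt_i$. We attach an independent uniform label to every pair (watermark, sequence), and allow the encoder to take \emph{any} sequence whose label is at most $K\,p(\bt_i|\bu_i)$. Here $p$ is the target i.i.d.\ distribution, $\bu_i$ is the covertext, and $K=\ln n$.

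There are two difficulties to overcome. Sequences selected by separate encoders must be jointly typical, and the act of selecting one codeword biases the others, which then compete with it at the decoder. In \cite{ZWAL} the first difficulty is handled by making the second encoder depend on the design of the first, and by an extended Markov lemma modeled on \cite{Oohama}, whose proof is not included there. With the threshold rule, one observation removes both difficulties. \emph{A sequence can be selected only if its own label is small.} This necessary condition has probability at most $K\,p(\bt_i|\bu_i)$ and involves no other label. So every outcome of the system is at most $K^2$ times as likely as it would be under $p$ with independent competitors (Lemma~\ref{dom}), and a factor $(\ln n)^2$ is harmless.

The region appeared for Gaussian covertexts and parallel Gaussian attacks in \cite{SY}, and for the present model, without proof, in \cite{KL}; see \cite{ZWAL} for this history. Several general methods developed since then can also be used to derive it. The typicality method combines a covering lemma and a Markov lemma \cite{EK} with a lemma on the conditional law of the unselected codewords \cite[Lemma~1]{MLK}. The methods of \cite{OSRB,SCP,AJW} rest on approximation lemmas in total variation. The shortest routes known to us are the following two. Yassaee, Aref and Gohari \cite{YAG} make the encoders and the decoder stochastic, and control their random normalizing sums by a multivariate Jensen inequality. Li and Anantharam \cite{LA} select codewords by the Poisson functional representation \cite{LE} and analyze them by the Poisson matching lemma. Adding a refinement lemma, Liu and Li \cite{LL} obtain a network theorem that yields the present rate conditions when its auxiliaries are taken to be $(W_i,T_i)$. In both routes the selection law matters and depends on all the candidates, through a sum or a minimum, so that dependence has to be analyzed. Our proof has no such step, since it never uses how the encoder chooses among acceptable sequences.

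The parts of our construction have precedents. The acceptance test is that of rejection sampling \cite{vN}, and reusing one uniform label per item for several distributions is an old device in survey sampling \cite{BEJ}. Shared random thresholds underlie the sampling protocols of Holenstein \cite{Hol} and of Braverman and Rao \cite{BR}; in the latter, as here, the receiver applies an inflated threshold. The closest work is \cite{LA,LL}, from which we take the idea of labeling (message, sequence) pairs and favoring a small ratio of label to likelihood. What we add is to replace the minimum of that ratio by a threshold, and the exact law of the selected sequence by a one-sided bound. We have not found this argument in the literature.

Section~\ref{sec:result} gives the model and the theorem, Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:concl} comments on the method.

\section{Problem Formulation and Main Result}\label{sec:result}

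Every alphabet is finite, and information is measured in bits. The covertext pair $(U_1^n,U_2^n)$ is i.i.d.\ with letter distribution $Q_{U_1U_2}$. The watermark $W_i$ is uniform on $\mathcal W_i=\{1,\dots,M_i\}$, and $W_1$, $W_2$ and $(U_1^n,U_2^n)$ are independent. The attack is a memoryless channel $W_{Y|X_1X_2}$ with $n$-letter law $W^{(n)}$. The distortion measures $d_i:\mathcal U_i\times\mathcal X_i\to[0,\infty)$ have maxima $d_i^{\max}$ and are extended to sequences by summing over coordinates.

A code of length $n$ consists of deterministic maps
\[
f_i^{(n)}:\mathcal W_i\times\mathcal U_i^n\to\mathcal X_i^n\quad(i=1,2),
\qquad
\psi^{(n)}:\mathcal Y^n\to\mathcal W_1\times\mathcal W_2 .
\]
The channel inputs are $X_i^n=f_i^{(n)}(W_i,U_i^n)$, and the error probability is $P_e^{(n)}=\Pr(\psi^{(n)}(Y^n)\ne(W_1,W_2))$. Rates are nonnegative throughout.

\begin{definition}
A rate pair $(R_1,R_2)$ is \emph{achievable} at distortion levels $(D_1,D_2)$ if some sequence of codes with $M_i\ge 2^{nR_i}$ satisfies $P_e^{(n)}\to0$ and
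\[
\limsup_{n\to\infty}\frac1n\,\mathbb E[d_i(U_i^n,X_i^n)]\le D_i,\qquad i=1,2 .
\]
We write $\mathcal R(D_1,D_2)$ for the closure of the set of such pairs and call it the \emph{embedding capacity region}.
\end{definition}

\begin{remark}\label{convex}
The region is convex, by time sharing. Given achievable pairs $R,R'$ and $\lambda\in(0,1)$, concatenate their codes of lengths $\lfloor\lambda n\rfloor$ and $n-\lfloor\lambda n\rfloor$. The error probabilities at most add, the normalized distortions are averaged, and the rates are at least $\lambda R+(1-\lambda)R'-o(1)$.
\end{remark}

\begin{definition}\label{defS}
The class $\mathcal S_{D_1,D_2}$ consists of the tuples $(U_1,T_1,U_2,T_2,X_1,X_2,Y)$, with $T_1,T_2$ on arbitrary finite alphabets $\mathcal T_1,\mathcal T_2$, whose law has the form
\[
Q_{U_1U_2}\,P_{T_1X_1|U_1}\,P_{T_2X_2|U_2}\,W_{Y|X_1X_2}
\]
and which satisfy $\mathbb E[d_i(U_i,X_i)]\le D_i$ for $i=1,2$.
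\end{definition}

\begin{theorem}[Inner bound {\cite[Theorem~1]{ZWAL}}]\label{main}
In the finite-alphabet memoryless model above, $\mathcal R(D_1,D_2)$ contains the closed convex hull of the rate pairs that satisfy
\begin{align}
R_1&<I(T_1;T_2,Y)-I(U_1;T_1),\label{r1}\\
R_2&<I(T_2;T_1,Y)-I(U_2;T_2),\label{r2}\\
R_1+R_2&<I(T_1,T_2;Y)-I(U_1,U_2;T_1,T_2)\label{r3}
\end{align}
for some tuple in $\mathcal S_{D_1,D_2}$.
\end{theorem}

\begin{remark}
The definition of $\mathcal S_{D_1,D_2}$ in \cite{ZWAL} also requires $I(U_i;T_i)>0$. We do not need this condition, and omitting it can only enlarge the inner bound.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

We begin with notation and the one fact about typicality that we use. Fix a tuple in $\mathcal S_{D_1,D_2}$, and let $p$ be the $n$-fold product of its law, a distribution on tuples of sequences $\bz=(\bu_1,\bt_1,\bu_2,\bt_2,\bx_1,\bx_2,\by)$. Its marginals and conditionals are also written $p$; a conditional given a null event is an arbitrary distribution. By Definition~\ref{defS},
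\begin{equation}\label{factor}
p(\bz)=p(\bu_1,\bu_2)\,W^{(n)}(\by|\bx_1,\bx_2)\prod_{i=1}^2p(\bt_i|\bu_i)\,p(\bx_i|\bu_i,\bt_i).
\end{equation}

The letter $J$ always ranges over the three nonempty subsets of $\{1,2\}$, and $T_J=(T_i)_{i\in J}$. Put
\[
\epsilon=n^{-1/3},\qquad
a_i=2^{-n[H(T_i|U_i)-\epsilon]},\qquad
b_J=2^{-n[H(T_J|T_{J^c},Y)+\epsilon]} .
\]
The \emph{typical set} $\mathcal A$ consists of the $\bz$ such that, for all $i$ and $J$,
\begin{equation}\label{typ}
p(\bt_i|\bu_i)\le a_i,\qquad
p(\bt_J|\bt_{J^c},\by)\ge b_J,\qquad
d_i(\bu_i,\bx_i)\le n(D_i+\epsilon).
\end{equation}
Under $p$, each of $\log_2 p(\bt_i|\bu_i)$, $\log_2 p(\bt_J|\bt_{J^c},\by)$ and $d_i(\bu_i,\bx_i)$ is a sum of $n$ i.i.d.\ bounded terms. A condition in \eqref{typ} can fail only if its sum is more than $n\epsilon$ away from its mean. Chebyshev's inequality therefore gives
\begin{equation}\label{cheb}
p(\mathcal A^c)=O(n^{-1/3}).
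\end{equation}

\subsection{Outline of Proof}

Since $\mathcal R(D_1,D_2)$ is closed and convex, we need only show that a pair $(R_1,R_2)$ satisfying \eqref{r1}--\eqref{r3} for the fixed tuple is achievable. Definition~\ref{defS} gives $H(T_1,T_2|U_1,U_2)=H(T_1|U_1)+H(T_2|U_2)$. Written in terms of entropies, \eqref{r1}--\eqref{r3} thus say that, for some $\gamma>0$,
\begin{equation}\label{gap}
\sum_{i\in J}\bigl[R_i-H(T_i|U_i)\bigr]+H(T_J|T_{J^c},Y)\le-\gamma
\qquad\text{for all }J .
\end{equation}
We construct a random code, bound the probability of a single failure event that covers both decoding errors and excess distortion, and then fix a good realization of the code.

\subsection{Random Code Design}

Let $n\ge3$, $K=\ln n$ and $M_i=\lceil 2^{nR_i}\rceil$.

\medskip
\emph{Generation of the code.} For $i=1,2$ and all $w\in\mathcal W_i$, $\bt\in\mathcal T_i^n$, draw a \emph{label} $V_i(w,\bt)$ uniformly from $(0,1)$. For all $\bu\in\mathcal U_i^n$, $\bt\in\mathcal T_i^n$, draw a stegotext $g_i(\bu,\bt)\in\mathcal X_i^n$ from $p(\,\cdot\,|\bu,\bt)$. All draws are independent of one another and of the watermarks and covertexts.

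\medskip
\emph{Encoder $f_i^{(n)}$.} Given $(w_i,\bu_i)$, select any $\bt_i$, say the lexicographically first, such that
\begin{equation}\label{enc}
V_i(w_i,\bt_i)\le K\,p(\bt_i|\bu_i),
\end{equation}
and send $g_i(\bu_i,\bt_i)$. If there is no such $\bt_i$, the encoder \emph{aborts} and sends a fixed sequence.

\medskip
\emph{Decoder $\psi^{(n)}$.} Given $\by$, find the lexicographically first $(w_1',\bt_1',w_2',\bt_2')$ such that
\begin{equation}\label{dec}
V_i(w_i',\bt_i')\le Ka_i\ \text{ for }i=1,2,
\qquad
p(\bt_J'|\bt_{J^c}',\by)\ge b_J\ \text{ for all }J,
\end{equation}
and output $(w_1',w_2')$. If there is none, output $(1,1)$.

\subsection{Bounding the Probability of Failure}

Fix the transmitted watermarks $(w_1,w_2)$. Probabilities are taken over the code, the covertexts and the channel. When neither encoder aborts, let $Z$ be the tuple of covertexts, selected sequences, stegotexts and channel output. Any event that mentions $Z$ is understood to include that neither encoder aborts. The failure event is $E=E_0\cup E_1\cup E_2$, where
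\[
E_0=\{\text{an encoder aborts}\},\qquad
E_1=\{Z\notin\mathcal A\},\qquad
E_2=\{Z\in\mathcal A,\ \psi^{(n)}(Y^n)\ne(w_1,w_2)\}.
\]

\begin{lemma}\label{dom}
Fix $\bz=(\bu_1,\bt_1,\bu_2,\bt_2,\bx_1,\bx_2,\by)$, and let $G$ be an event determined by the labels other than $V_1(w_1,\bt_1)$ and $V_2(w_2,\bt_2)$. Then
\[
\Pr(\{Z=\bz\}\cap G)\le K^2\,p(\bz)\Pr(G).
\]
\end{lemma}

\begin{proof}
For $\{Z=\bz\}\cap G$ to occur, the following six events must occur:
\[
(U_1^n,U_2^n)=(\bu_1,\bu_2);\qquad
V_i(w_i,\bt_i)\le Kp(\bt_i|\bu_i)\ \text{ and }\ g_i(\bu_i,\bt_i)=\bx_i\quad(i=1,2);\qquad G .
\]
As $\bz$ is fixed, they concern disjoint sets of independent draws. Their intersection thus has probability at most
\[
p(\bu_1,\bu_2)\Pr(G)\prod_{i=1}^2Kp(\bt_i|\bu_i)\,p(\bx_i|\bu_i,\bt_i).
\]
In addition, the inputs must be $(\bx_1,\bx_2)$ and the output must be $\by$. Given any code and covertexts that produce these inputs, the output is $\by$ with probability $W^{(n)}(\by|\bx_1,\bx_2)$. Multiply and use \eqref{factor}.
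\end{proof}

\emph{The event $E_0$.} Given $U_i^n=\bu_i$, encoder $i$ aborts with probability
\[
\prod_{\bt_i}\max\{0,\,1-Kp(\bt_i|\bu_i)\}\le\prod_{\bt_i}e^{-Kp(\bt_i|\bu_i)}=e^{-K}=\frac1n .
\]
Hence $\Pr(E_0)\le2/n$.

\medskip
\emph{The event $E_1$.} Apply Lemma~\ref{dom} with $G$ the sure event, and sum over $\bz\notin\mathcal A$. This gives $\Pr(E_1)\le K^2p(\mathcal A^c)$.

\medskip
\emph{The event $E_2$.} If $Z=\bz\in\mathcal A$, the true quadruple $(w_1,\bt_1,w_2,\bt_2)$ passes the test \eqref{dec}, by \eqref{typ} and \eqref{enc}. A decoding error then requires another quadruple to pass. Taking $J$ to be the set of users at which the two quadruples differ, we see that the following event occurs.
\begin{quote}
$G_\bz$: for some $J$ there are pairs $(w_i',\bt_i')\ne(w_i,\bt_i)$, $i\in J$, such that $p(\bt_J'|\bt_{J^c},\by)\ge b_J$ and $V_i(w_i',\bt_i')\le Ka_i$ for all $i\in J$.
\end{quote}
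Because $p(\,\cdot\,|\bt_{J^c},\by)$ sums to one, at most $1/b_J$ values of $\bt_J'$ qualify. The union bound, $M_i\le2\cdot2^{nR_i}$ and \eqref{gap} give
\[
\Pr(G_\bz)\le\sum_J\frac1{b_J}\prod_{i\in J}(M_iKa_i)\le12K^2\,2^{-n(\gamma-3\epsilon)} .
\]
For fixed $\bz$, the event $G_\bz$ is determined by the labels other than $V_1(w_1,\bt_1)$ and $V_2(w_2,\bt_2)$. By Lemma~\ref{dom},
\[
\Pr(E_2)\le\sum_{\bz\in\mathcal A}K^2p(\bz)\Pr(G_\bz)\le12K^4\,2^{-n(\gamma-3\epsilon)} .
\]

Adding the three bounds, we obtain
\begin{equation}\label{total}
\Pr(E)\le\delta_n:=\frac2n+(\ln n)^2\,p(\mathcal A^c)+12(\ln n)^4\,2^{-n(\gamma-3\epsilon)},
\end{equation}
and $\delta_n\to0$ by \eqref{cheb} and $\epsilon\to0$.

\subsection{Bounding $P_e^{(n)}$ and the Distortions}

The bound \eqref{total} holds for every $(w_1,w_2)$, and hence for uniform watermarks. So for each $n$ some realization of the code has failure probability at most $\delta_n$, and its encoders and decoder are deterministic. Outside $E$, the watermarks are decoded correctly and $Z\in\mathcal A$. By \eqref{typ}, this code satisfies
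\[
P_e^{(n)}\le\delta_n,\qquad
\frac1n\,\mathbb E[d_i(U_i^n,X_i^n)]\le D_i+n^{-1/3}+\delta_n\,d_i^{\max},\quad i=1,2 .
\]
Thus $(R_1,R_2)$ is achievable at distortion levels $(D_1,D_2)$. \qed

\section{Concluding Remarks}\label{sec:concl}

The proof is a union bound over all the sequences that the encoders might select. It succeeds because a threshold proportional to $p(\bt_i|\bu_i)$ leaves at most $K$ acceptable sequences on average, and yet leaves none with probability at most $e^{-K}$. A conventional joint typicality encoder has exponentially many acceptable codewords, so the same union bound would lose a factor that Chebyshev's inequality cannot absorb.

Competitors that carry a correct watermark but a wrong auxiliary sequence need no separate treatment. They are the ones whose labels are biased by the selection, and Lemma~\ref{dom} covers them with all the others.

The price of this simplicity is the factor $K^2$. It costs nothing in rate, but \eqref{total} is a crude estimate at finite block length, where the methods of \cite{YAG,LA,LL} are preferable. We have not addressed the outer bounds of \cite{ZWAL} or the Gaussian extension remarked on there.

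\end{document}
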